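# A Short Proof of Integrality for Routing and Wavelength Assignment on Rings With Separated Origins and Destinations

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ozdaglar and Bertsekas proved an integrality theorem for routing and wavelength assignment on a bidirected ring in which the origins lie on one arc and the destinations on the complementary arc. If the link costs are increasing, convex, and piecewise linear with integer breakpoints, then the linear programming relaxation has an integer optimal solution whenever it is feasible. We give a short, self-contained proof. One greedy pass, governed by a single random shift, turns any feasible fractional routing into a feasible integer routing without increasing the expected cost. The proof needs no uncrossing of demands, no linear algebra, and no iterative improvement. It covers rings with full wavelength conversion and rings with none, and it does not use convexity.

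*Index Terms*—Greedy rounding, integrality, linear programming, ring networks, wavelength assignment.

## I. INTRODUCTION

A connection in a wavelength-routed optical network, called a *lightpath*, needs a route and a wavelength on each link of that route. Lightpaths on a common link must have different wavelengths, and a lightpath can change wavelength only at a converter. Making these choices at least cost is the *routing and wavelength assignment* (RWA) problem. It is an integer program, so it is useful to know when its linear relaxation is exact.

Ozdaglar and Bertsekas [1] proposed piecewise linear link costs with breakpoints at the integers. Their main theorem [1, Prop. 3] says that the relaxation is then exact on a ring with full wavelength conversion, provided that the origins can be separated from the destinations by removing two edges. They deduce the same for such rings without converters [1, Prop. 4].

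Their proof has several stages. An exchange argument shows that the split demands of an optimal solution interleave [1, Prop. 2]. This yields an explicit list of the link flows, from which a dimension count produces a direction that preserves the cost. Two nested loops then move along such directions until the solution is integer. The case without converters uses, in addition, a coloring result for line networks [1, Prop. 1].

The first stage, known as *uncrossing*, is also the starting point of the closest work on ring loading. Schrijver, Seymour, and Winkler [2] uncross the split demands on an undirected ring and then round them while controlling partial sums. Wilfong and Winkler [3] use this plan to minimize the maximum load for unit demands on a bidirected ring, and Becker *et al.* [4] extend it to an approximation algorithm for general demands and capacities. Uncrossing serves to put the origins and the destinations of the split demands in a common order. Partial sums in two unrelated orders can be rounded by network flow methods, as in Knuth's two-way rounding [5].

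In this paper, we dispense with both uncrossing and network flows. The order of the origins decides *when* another request is sent clockwise, and the order of the destinations decides *which* request is sent. This suffices because the costs are monotone, so the rounded link flows need only be bounded from above.

The two ingredients are classical. Rounding all partial sums with one random shift is Madow's systematic sampling [6]; see [7] for its use in linear programming. Our selection rule is the earliest-deadline rule of matching and scheduling [8], [9], and we analyze it in the usual way, by looking at the last unfavorable selection. Our contribution is to combine them into a direct proof of the theorem of [1].

Section II states the problems, and Section III contains the proofs. None of the results cited above is used in them.

## II. LINEAR PROGRAMMING FORMULATION

We use the model of [1]. The network is a ring, and each of its edges consists of a clockwise link and a counterclockwise link. Denote

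- $L$: the set of links;
- $C$: the set of wavelengths available on a link;
- $W$: the set of origin–destination (OD) pairs;
- $r_w$: the number of lightpath requests of $w\in W$, a nonnegative integer;
- $P_w$: the permitted paths of $w$, that is, one or both of its two paths around the ring.

With full wavelength conversion, only the path flows $x_p$ matter. The *relaxed problem* is

$$
\begin{aligned}
\text{minimize}\quad & \sum_{l\in L}D_l(f_l)\\
\text{subject to}\quad & f_l=\sum_{p\ni l}x_p\le |C| \quad\text{for all } l\in L,\\
& \sum_{p\in P_w}x_p=r_w \quad\text{for all } w\in W,\qquad x\ge 0 .
\end{aligned}
\tag{1}
$$

Without conversion, there is a variable $x_p^c$ for each path $p$ and wavelength $c$, and the relaxed problem is

$$
\begin{aligned}
\text{minimize}\quad & \sum_{l\in L}D_l\Big(\sum_{p\ni l}\sum_{c\in C}x_p^c\Big)\\
\text{subject to}\quad & \sum_{p\ni l}x_p^c\le 1 \quad\text{for all } l\in L,\ c\in C,\\
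& \sum_{p\in P_w}\sum_{c\in C}x_p^c=r_w \quad\text{for all } w\in W,\qquad 0\le x_p^c\le 1 .
\end{aligned}
\tag{2}
$$

The RWA problems themselves require the variables to be integer. We make two assumptions.

a) *Costs.* Each $D_l:[0,|C|]\to\mathbb R$ is nondecreasing, and is affine on every interval $[j,j+1]$ with $j$ integer.

b) *Separation.* There are two edges whose removal leaves an *origin arc* containing all the origins and a *destination arc* containing all the destinations.

In [1] the costs are also convex, which makes (1) and (2) linear programs. We will not need this.

Let $e_0$ be the removed edge by which one leaves the origin arc when moving clockwise, and let $e_1$ be the other. All clockwise paths cross $e_0$, and all counterclockwise paths cross $e_1$. We call an origin or a destination *near* or *far* according to its distance from $e_0$ along its own arc.

## III. INTEGER SOLUTION FOR SEPARATED RINGS

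*Ring With Full Wavelength Conversion:* The following proposition contains [1, Prop. 3].

**Proposition 1:** Assume a) and b). For every feasible solution of (1), there is an integer feasible solution of no greater cost. Consequently, if (1) is feasible, it has an integer optimal solution.

*Proof:* Fix a feasible solution, with link flows $f_l$. Regard each OD pair $w$ as $r_w$ unit requests that share its path flows equally. Requests with only one permitted path stay on it. Number the others $1,\dots,m$ from the nearest origin to the farthest. Let $x_i\in[0,1]$ be the clockwise flow of request $i$, and put $s_k=x_1+\dots+x_k$, with $s_0=0$.

*1) The rounding rule.* Draw $\theta$ uniformly from $[0,1)$, and write $\rho(t)=\lfloor t+\theta\rfloor$. Then $\rho$ is nondecreasing, $\rho(0)=0$, and $\rho(t+j)=\rho(t)+j$ for every integer $j$.

> At step $k=1,\dots,m$, if $\rho(s_k)>\rho(s_{k-1})$, select the request with the nearest destination among the unselected requests in $\{1,\dots,k\}$, breaking ties by index. At the end, send the selected requests clockwise and the rest counterclockwise.

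A selection is always possible, since request $k$ is still unselected when step $k$ begins. Because $0\le x_k\le1$, exactly $\rho(s_k)$ requests have been selected by the end of step $k$.

*2) The link flows.* Let $g_l$ be the link flows of this integer routing. We claim that for each link $l$ there is a number $v_l$, independent of $\theta$, such that

$$
g_l\le \rho(v_l+f_l)-\rho(v_l). \tag{3}
$$

Requests with only one permitted path add the same integer to both sides, so we may omit them when proving (3).

Fix an edge, and mark its clockwise and counterclockwise links by $+$ and $-$. Let $T$ be the set of requests whose clockwise path crosses the edge. Then $f_+=\sum_{i\in T}x_i$, and $g_+$ is the number of selected members of $T$. The other $a=m-|T|$ requests are those whose counterclockwise path crosses the edge, so

$$
f_-=a-(s_m-f_+),\qquad g_-=a-(\rho(s_m)-g_+). \tag{4}
$$

Suppose the edge is not in the destination arc. Then $T=\{a+1,\dots,m\}$, so $f_+=s_m-s_a$ and $f_-=a-s_a$. Members of $T$ can be selected only after step $a$. With (4), this gives

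$$
g_+\le\rho(s_m)-\rho(s_a),\qquad g_-\le\rho(a)-\rho(s_a).
$$

This is (3) with $v_+=v_-=s_a$.

Suppose the edge is in the destination arc. Then every member of $T$ has a farther destination than every nonmember. If $g_+>0$, let $k$ be the last step that selects a member of $T$, and let $j$ be the number of nonmembers in $\{1,\dots,k\}$. The rule prefers nonmembers, so all $j$ of them have already been selected. Since $s_k\le j+f_+$,

$$
g_+=\rho(s_k)-j=\rho(s_k-j)\le\rho(f_+).
$$

The bound $g_+\le\rho(f_+)$ also holds if $g_+=0$. By (4), it implies $g_-\le\rho(a+f_+)-\rho(s_m)$. This is (3) with $v_+=0$ and $v_-=s_m$, and the claim is proved.

*3) The cost.* Let $R_l$ be the right-hand side of (3). It is an integer with $|R_l-f_l|<1$, so it equals $\lfloor f_l\rfloor$ or $\lceil f_l\rceil$. Hence $g_l\le\lceil f_l\rceil\le|C|$, and the integer routing is feasible for every $\theta$.

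Since $\mathrm E[\rho(t)]=t$ for every $t$, we have $\mathrm E[R_l]=f_l$. As $D_l$ is nondecreasing, and is affine between $\lfloor f_l\rfloor$ and $\lceil f_l\rceil$,

$$
\mathrm E[D_l(g_l)]\le \mathrm E[D_l(R_l)]=D_l(f_l). \tag{5}
$$

Summing over $l$, we see that some $\theta$ gives a routing that costs no more than the given solution. There are finitely many integer feasible solutions, and the cheapest of them is therefore optimal for (1). Q.E.D.

The proof in [1] also supplies an algorithm that converts a fractional optimum into an integer one. Our rule does this with no random choice.

**Proposition 2:** Assume a) and b). Applied with $\theta=0$ to an optimal solution of (1), the rounding rule yields an integer optimal solution.

*Proof:* Every output of the rule is feasible, so it costs at least the optimal value. By (5), the expected cost is at most that value. Thus every output that has positive probability is optimal. The output for $\theta=0$ has positive probability, because the integers $\lfloor s_k+\theta\rfloor$ are the same for all sufficiently small $\theta\ge0$. Q.E.D.

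With a priority queue, the rule takes $O(m\log m)$ operations. The next example shows why it looks at the destinations.

*Example 1:* Take a ring with nodes $o_3,o_2,o_1,d_2,d_1,d_3$ in clockwise order and $|C|=2$. Request $i$ goes from $o_i$ to $d_i$, and $x_1=x_2=x_3=1/2$. The clockwise link from $d_2$ to $d_1$ serves requests 1 and 3, and has flow 1.

If step $k$ simply selected request $k$, the selected set would be $\{2\}$ for $\theta<1/2$ and $\{1,3\}$ otherwise. The flow on this link would be 0 or 2, which can raise the expected cost. Our rule selects $\{2\}$ or $\{1,2\}$, and the flow is 0 or 1.

*Ring With No Wavelength Conversion:* Under separation, the wavelengths can be assigned without a coloring algorithm. The following proposition contains [1, Prop. 4].

**Proposition 3:** Assume a) and b). If (1) is feasible, then (2) has an integer optimal solution, and the two problems have the same optimal value.

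*Proof:* Take an integer optimal solution of (1). Its clockwise lightpaths all use the clockwise link of $e_0$, so there are at most $|C|$ of them. Give them distinct wavelengths. Do the same for the counterclockwise lightpaths, which all use the counterclockwise link of $e_1$. Lightpaths in opposite directions share no link, so this is an integer feasible solution of (2) whose cost is the optimal value of (1).

Conversely, any feasible solution of (2) gives a feasible solution $x_p=\sum_c x_p^c$ of (1) with the same cost. Hence the solution just constructed is optimal for (2). Q.E.D.

## IV. CONCLUSION AND EXTENSIONS

For rings with separated origins and destinations, the integrality theorem of [1] follows from one greedy rule and one inequality, namely (3). The argument also gives slightly more than the theorem. The rule starts from any feasible solution and never consults the costs. Inequality (5) therefore holds on each link separately, and simultaneously for all cost functions satisfying a), convex or not.

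The proofs of Propositions 1 and 2 remain valid if the integer capacity varies from link to link. They also allow an arbitrary set of lightpaths to be routed in advance, since these only add integers to both sides of (3). Separation of the requests that remain to be routed cannot simply be dropped: [1, Example 1] gives a ring on which (1) is feasible but has no integer solution.
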